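\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\Pg}{\mathbb{P}}
\newcommand{\Qg}{\mathbb{Q}}
\newcommand{\Eg}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{{\rm({\it\theenumi}\/)}}

\begin{document}

\title{The price of an unknown horizon in risk-preferring filtering of centered Gaussian signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a nonsingular exponential quadratic criterion, the optimal filter may depend on the horizon. We determine how much is lost, in the worst case over all models, when one filter must serve for several horizons. The signal is any continuous centered scalar Gaussian process, observed in white noise, the risk parameter is negative, and the cost $J$ is $-2$ times the logarithm of the expected exponential. For $n$ horizons, linear filters lose exactly the factor $R_n\in(1,2)$ defined by $R_n(R_n-1)^{n-1}=1$. This is the golden ratio for two horizons, and the factor is $2$ for all horizons together. Nonlinear filters lose only an additive term, although the optimal filter for each single horizon is linear. This term is $2\ln n$ for $n$ horizons, and $(2+o(1))\ln J^*$ for all horizons when the optimal cost $J^*$ is large. These bounds are already sharp for Gauss-Markov models with time-varying coefficients.
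\end{abstract}

\section{Introduction}

In the linear exponential Gaussian (LEG) filtering problem, the expected exponential of an integral quadratic cost is optimized over a given interval $[0,T]$. In the risk-sensitive (RS) problem, the estimate is defined recursively and no horizon is involved. For Markov models see, \textit{e.g.}, Whittle \cite{whittle}, Speyer \textit{et al.} \cite{speyer}, and Dey and Moore \cite{dey}. Kleptsyna, Le Breton and Viot \cite{KLV1} proved, for general Gaussian signals, that both problems have the same solution if the quadratic cost is \textit{singular}. One filter is then optimal for all horizons. In \cite{KLV2} they solved both problems for Gauss-Markov signals and \textit{nonsingular} costs, and gave an example, with a negative risk parameter, where the LEG filter depends on $T$ (see \cite{KLV3} for discrete time). Thus a user who does not know $T$ cannot in general be optimal. These papers do not measure the loss, and our purpose is to do so.

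The signal $X=(X_t,\,t\ge0)$ is a real continuous \textit{centered} Gaussian process, and the observation is
\begin{equation}\label{obs}
dY_t=A_tX_t\,dt+d\widetilde B_t,\qquad Y_0=0,
\end{equation}
where $\widetilde B$ is a standard Brownian motion independent of $X$. The cost is given by nonnegative definite symmetric $2\times2$ matrices $\Lambda_t$ with $\Lambda_{22}(t)>0$. The deterministic Borel functions $A$, $\Lambda$ and $1/\Lambda_{22}$ are locally bounded. We call $(X,A,\Lambda)$ a \textit{model}. We call it a \textit{regular Gauss-Markov model} if $A$ and $\Lambda$ are continuous, $\Lambda$ is positive definite, and
\begin{equation}\label{GM}
dX_t=aX_t\,dt+dB_t,\qquad X_0=0,
\end{equation}
for a constant $a$ and a Brownian motion $B$. Such models belong to the class studied in \cite{KLV2}.

A \textit{filter} is a progressively measurable functional $h=(h_t,\,t\ge0)$ of $Y$ with a.s.\ locally square integrable paths; continuity is not required. It is \textit{linear} if $h_t=\int_0^tH(t,s)\,dY_s$ for a locally square integrable deterministic kernel $H$. On bounded intervals the law of $Y$ is equivalent to the Wiener measure, so neither class depends on the model. Throughout the paper the risk parameter $\mu$ is \textit{negative}. We put
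\begin{equation}\label{cost}
J_T(h)=-2\ln\Eg\exp\left\{\frac\mu2\int_0^T(X_s\;h_s)\Lambda_s\binom{X_s}{h_s}ds\right\},
\qquad J_T^*=\inf_hJ_T(h),
\end{equation}
the infimum being over all filters. Thus $J_T(h)/|\mu|$ is the usual certainty equivalent cost, and minimizing $J_T$ is the LEG problem with horizon $T$.

How close to $J_T^*$ can a single filter stay for several values of $T$? For $n\ge2$, let $R_n$ be the unique root in $(1,2)$ of
\begin{equation}\label{Rn}
R\,(R-1)^{n-1}=1 .
\end{equation}
Then $R_2=(1+\sqrt5)/2$, $R_3=1.754\ldots$, and $R_n$ increases to $2$. The answer has two parts.
\begin{itemize}
\item In every model and for any $n$ horizons, some \textit{linear} filter satisfies $J_T(h)\le R_nJ_T^*$ at all of them. Some linear filter satisfies $J_T(h)\le2J_T^*$ for all $T$.
\item In every model and for any $n$ horizons and $\eps>0$, some filter, in general \textit{nonlinear}, satisfies $J_T(h)\le J_T^*+2\ln n+\eps$ at all of them. Some filter satisfies, for all $T$,
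$$
J_T(h)\le J_T^*+2\ln(3+J_T^*)+4\ln\ln(3+J_T^*)+2 .
$$
\end{itemize}
The factors $R_n$ and $2$, the term $2\ln n$ and the coefficient of $\ln(3+J_T^*)$ are the best possible, even among bounds required to hold only for all regular Gauss-Markov models. We also construct one Gaussian model in which $\limsup_{T\to\infty}J_T(h)/J_T^*\ge2$ for every linear filter, while this ratio tends to $1$ for a nonlinear one.

We know of no earlier bounds of this kind. Competitive ratios and regrets have been studied against a noncausal benchmark by Goel and Hassibi \cite{GH1,GH2}, for an unknown signal law by No and Weissman \cite{NW}, and for an unknown horizon in online learning by Luo and Schapire \cite{LS}. In risk-neutral filtering the question does not arise, since the optimal filter does not involve $T$. Our linear construction leads to a deterministic problem of ``rent or buy'' type, in the spirit of \cite{karlin,lotker}. The nonlinear one uses the classical device of weighting countably many hypotheses, as in universal coding \cite{rissanen}. The gain from nonlinearity recalls Witsenhausen's example \cite{wits}, but here the information pattern is classical.

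Section \ref{CM} adapts the Cameron-Martin formula of \cite{KLV1,KLV2} to a criterion with two horizons. The filters are constructed in Section \ref{UB}. Section \ref{EX} contains the examples which show that they cannot be improved.

\section{A Cameron-Martin formula with two horizons}\label{CM}

After multiplying $h$ by $(|\mu|\Lambda_{22})^{1/2}$, we can write the exponent in \eqref{cost} as
$$
-\frac12\int_0^T\big[(h_s-c_sX_s)^2+q_sX_s^2\big]ds,\qquad
c=-\frac{|\mu|^{1/2}\Lambda_{12}}{\Lambda_{22}^{1/2}},\quad q=\frac{|\mu|\det\Lambda}{\Lambda_{22}}\ge0 .
$$
From now on a model is described by $(X,A,c,q)$. The singular case is $q=0$. We give the two terms of the cost separate horizons and define
\begin{equation}\label{Fh}
F(h;t,\tau)=-2\ln\Eg\exp\left\{-\frac12\int_0^t(h_s-c_sX_s)^2ds-\frac12\int_0^\tau q_sX_s^2ds\right\}.
\end{equation}
Then $J_T(h)=F(h;T,T)$. The function $D(\tau)=F(h;0,\tau)$ does not depend on $h$. It is continuous and nondecreasing, and $D(0)=0$.

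We first recall some classical facts. The last one is a form of Fischer's determinant inequality.

\begin{lem}\label{gauss}
Let $\mathcal G$ be a centered Gaussian space, and let $U,V$ be random elements of separable Hilbert spaces whose coordinates belong to $\mathcal G$. Let $\Qg$ be the probability with density proportional to $e^{-\|U\|^2/2}$. Then:
\begin{enumerate}
\item $-2\ln\Eg\, e^{-\|U\|^2/2}=\ln\det(I+K_U)$, where $K_U$ is the covariance of $U$;
\item under $\Qg$ the space $\mathcal G$ is still centered Gaussian, and no variance is larger than under $\Pg$;
\item $\Eg\, e^{-(\|U\|^2+\|V\|^2)/2}\ge\Eg\, e^{-\|U\|^2/2}\;\Eg\, e^{-\|V\|^2/2}$.
\end{enumerate}
\end{lem}

\paragraph{Proof}
Write $\|U\|^2=\sum_j\lambda_j\xi_j^2$ with independent standard Gaussian $\xi_j\in\mathcal G$. This gives (\textit{i}). Under $\Qg$ the $\xi_j$ are independent and centered Gaussian with variances $(1+\lambda_j)^{-1}$. Their orthogonal complement in $\mathcal G$ keeps its law and stays independent of them. This gives (\textit{ii}). By (\textit{i}), (\textit{ii}) and the monotonicity of the determinant, the expectation of $e^{-\|V\|^2/2}$ is at least as large under $\Qg$ as under $\Pg$, which is (\textit{iii}). \qed

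\medskip
Let $\Pg^\tau$ be the probability with density $\exp\{\frac12D(\tau)-\frac12\int_0^\tau q_sX_s^2ds\}$. Under $\Pg^\tau$ the signal is still centered Gaussian and $\widetilde B$ is still an independent Brownian motion. For $s\le t$, let $\gamma^\tau(t,s)$ be the covariance of $X_t$ and $X_s$ under the probability proportional to
$$
\exp\left\{-\frac12\int_0^t(A_u^2+c_u^2)X_u^2\,du\right\}d\Pg^\tau .
$$
Put
\begin{equation}\label{F}
g(s,\tau)=c_s^2\,\gamma^\tau(s,s),\qquad F(t,\tau)=D(\tau)+\int_0^tg(s,\tau)\,ds .
\end{equation}
By Lemma \ref{gauss}(\textit{ii}), $\gamma^\tau$ is locally bounded and
\begin{equation}\label{gmon}
g(s,\tau)\ \text{is nonnegative and nonincreasing in }\tau .
\end{equation}
We write $\Eg_0$ for the expectation under which $Y$ is a standard Brownian motion, and $\EE_t(\alpha)=\exp\{\int_0^t\alpha_s\,dY_s-\frac12\int_0^t\alpha_s^2ds\}$. Recall that always $\Eg_0\,\EE_t(\alpha)\le1$.

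The next statement is the Cameron-Martin formula of \cite{KLV1,KLV2} for a singular cost, applied under $\Pg^\tau$ and integrated over $Y$. We derive it in the form needed here.

\begin{lem}\label{cm}
For a filter $h$ and $\tau\ge0$, set
\begin{align}
Z_t&=\int_0^t\gamma^\tau(t,s)\,[A_s\,dY_s+c_sh_s\,ds],\label{Z}\\
\Phi_t&=\EE_t(AZ)\exp\left\{-\frac12\int_0^t(h_s-c_sZ_s)^2ds\right\}.\label{Phi}
\end{align}
Then
\begin{equation}\label{CMf}
F(h;t,\tau)=F(t,\tau)-2\ln\Eg_0\Phi_t\ \ge\ F(t,\tau).
\end{equation}
\end{lem}

\paragraph{Proof}
Let $X$ have its law under $\Pg^\tau$, and let $Y$ be an independent Brownian motion. Put
$$
\rho_t=\EE_t(AX)\exp\left\{-\frac12\int_0^t(h_s-c_sX_s)^2ds\right\},
$$
and let $\sigma_t$ be the integral of $\rho_t$ with respect to $X$ alone. Girsanov's theorem gives $F(h;t,\tau)=D(\tau)-2\ln\Eg_0\sigma_t$. We have
$$
\ln\rho_t=\int_0^tX_s[A_s\,dY_s+c_sh_s\,ds]-\frac12\int_0^t(A_s^2+c_s^2)X_s^2ds-\frac12\int_0^th_s^2ds ,
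$$
and for almost every $Y$ the first term is a measurable linear functional of $X$. Hence, when the law of $X$ is weighted by $\rho_t/\sigma_t$, the variable $X_t$ is Gaussian with mean $Z_t$ and variance $\gamma^\tau(t,t)$.

Now integrate the equation $d\rho_t=\rho_t[A_tX_t\,dY_t-\frac12(h_t-c_tX_t)^2dt]$ with respect to $X$, as in the derivation of the Zakai equation. The stochastic Fubini theorem applies because the $X$-integral of $\rho_t^2(1+X_t^2)$ is a.s.\ locally bounded in $t$. We get
$$
d\sigma_t=\sigma_t\Big[A_tZ_t\,dY_t-\tfrac12(h_t-c_tZ_t)^2dt-\tfrac12g(t,\tau)\,dt\Big],\qquad\sigma_0=1,
$$
that is,
\begin{equation}\label{sigma}
\Phi_t=\sigma_t\exp\left\{\frac12\int_0^tg(s,\tau)\,ds\right\}.
\end{equation}
This proves the equality in \eqref{CMf}. The inequality holds since $\Eg_0\Phi_t\le1$. \qed

\begin{prop}\label{two}
Let $h$ be a linear filter.
\begin{enumerate}
\item For all $t_0,\tau\ge0$ there is a linear filter $h'$, equal to $h$ on $[0,t_0]$, such that
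\begin{equation}\label{cont}
F(h';t,\tau)=F(h;t_0,\tau)+\int_{t_0}^tg(s,\tau)\,ds,\qquad t\ge t_0 .
\end{equation}
We call $h'$ the $\tau$-continuation of $h$ after $t_0$.
\item For $\tau\le\tau'$ and all $t$,
\begin{equation}\label{lip}
0\le F(h;t,\tau')-F(h;t,\tau)\le D(\tau')-D(\tau).
\end{equation}
\end{enumerate}
Moreover $F(t,\tau)$ is nondecreasing in each variable and continuous in $\tau$, and $J_T^*=F(T,T)$ is attained by a linear filter.
\end{prop}

\paragraph{Proof}
For $t>t_0$ impose $h'_t=c_tZ_t$, where $Z$ is given by \eqref{Z} with $h'$ in place of $h$. This is a linear Volterra equation for $h'$ with a locally bounded kernel, and its resolvent gives a linear filter. Under the Wiener measure, $Z$ is then a centered Gaussian process with locally bounded variance. So Novikov's condition holds on short intervals, and $\EE(AZ)$ is a martingale. The second factor in \eqref{Phi} is constant after $t_0$. Therefore $\Eg_0\Phi_t=\Eg_0\Phi_{t_0}$ for $t\ge t_0$, and \eqref{CMf} gives \eqref{cont}.

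The first inequality in \eqref{lip} is clear from \eqref{Fh}. The second is Lemma \ref{gauss}(\textit{iii}) under $\Pg^\tau$, with $U=h-cX\in L^2[0,t]$ and $V=\sqrt q\,X\in L^2[\tau,\tau']$.

By \eqref{CMf} and by \eqref{cont} with $t_0=0$, $F(t,\tau)$ is the minimum of $F(h;t,\tau)$, both over all filters and over linear ones. Hence it is nondecreasing in $t$ and it satisfies \eqref{lip} too. \qed

\begin{rem}
\begin{enumerate}
\item Formulas \eqref{cont} and \eqref{lip} describe a problem of renting or buying. A filter which looks ahead to the date $\tau$ pays the rent $g(s,\tau)\,ds$. It can lower this rent by moving $\tau$ to a later date $\tau'$, at a price of at most $D(\tau')-D(\tau)$.
\item The proof of \eqref{lip} uses both the sign of $\mu$ and the fact that $X$ is centered. We make no claim for $\mu>0$ or for signals with nonzero mean.
\end{enumerate}
\end{rem}

\section{Filters for an unknown horizon}\label{UB}

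In this section the model is arbitrary.

\subsection{Linear filters}

For fixed $n\ge2$ put $R=R_n$ and $x=R-1\in(0,1)$, and define
\begin{equation}\label{r}
r_0=0,\qquad x\,r_l=1+r_{l-1},\quad 1\le l\le n-1 .
\end{equation}
Then $r_l=x^{-1}+\dots+x^{-l}$. Equation \eqref{Rn} reads $x^{-(n-1)}=1+x$, so that
\begin{equation}\label{rlast}
r_{n-1}=\frac{x^{-(n-1)}-1}{1-x}=\frac x{1-x}\,.
\end{equation}

\begin{prop}\label{linUB}
\begin{enumerate}
\item There is a linear filter $h$ such that $J_T(h)\le2J_T^*$ for all $T>0$.
\item For any $0<T_1<\dots<T_n$ there is a linear filter $h$ such that
$$
J_{T_i}(h)\le R_n\,J^*_{T_i},\qquad 1\le i\le n .
$$
\end{enumerate}
\end{prop}

\paragraph{Proof}
For (\textit{i}), let $h$ be the $0$-continuation after time $0$. By Proposition \ref{two},
$$
J_T(h)\le F(h;T,0)+D(T)=F(T,0)+F(0,T)\le2F(T,T).
$$

For (\textit{ii}), put $T_0=\tau_0=0$, $v_i=J^*_{T_i}$, and
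$$
G_i(\tau)=\int_{T_{i-1}}^{T_i}g(s,\tau)\,ds=F(T_i,\tau)-F(T_{i-1},\tau).
$$
Each $G_i$ is continuous, nonnegative and nonincreasing. Given $\tau_1\le\dots\le\tau_n$ with $\tau_i\ge T_i$, define $h$ by taking successively the $\tau_i$-continuation after $T_{i-1}$, for $i=1,\dots,n$. By \eqref{cont} and \eqref{lip},
$$
F(h;T_i,\tau_i)\le F(h;T_{i-1},\tau_{i-1})+D(\tau_i)-D(\tau_{i-1})+G_i(\tau_i).
$$
Summing and using $\tau_i\ge T_i$, we obtain
\begin{equation}\label{Ci}
J_{T_i}(h)\le C_i(\tau_i),\qquad\text{where}\quad C_i(\tau)=D(\tau)+G_i(\tau)+\sum_{k<i}G_k(\tau_k).
\end{equation}
At each step we look ahead as far as the required bound allows:
\begin{equation}\label{rule}
\tau_i=\max\big\{\tau\in[\max(\tau_{i-1},T_i),\,T_n]:\ C_i(\tau)\le Rv_i\big\}.
\end{equation}
It remains to show, by induction on $i$, that this closed set is not empty. For $i=1$ it contains $T_1$, because $C_1(T_1)=v_1$. Let $i\ge2$.

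\smallskip
\textit{First case: $\tau_{i-1}\ge T_i$.} We have
$$
0\le G_i(\tau_{i-1})\le G_i(T_i)=v_i-F(T_{i-1},T_i)\le v_i-v_{i-1}.
$$
Hence $C_i(\tau_{i-1})=C_{i-1}(\tau_{i-1})+G_i(\tau_{i-1})\le Rv_i$, and the set contains $\tau_{i-1}$.

\smallskip
\textit{Second case: $\tau_{i-1}<T_i$.} We show that the set contains $T_i$. Put
$$
P_l=\sum_{k=1}^l\big[G_k(\tau_k)-G_k(T_i)\big]\ge0,\qquad0\le l\le i-1 .
$$
Then $C_i(T_i)=v_i+P_{i-1}$, so we must prove that $P_{i-1}\le xv_i$.

Fix $l$ with $1\le l\le i-1$. Since $\tau_l<T_n$, maximality and continuity give $C_l(\tau_l)=Rv_l$. Also
$$
P_l\le\sum_{k\le l}G_k(\tau_k)\le\sum_{k\le l}G_k(0)=F(T_l,0)\le v_l .
$$
Therefore
\begin{equation}\label{a}
D(\tau_l)=Rv_l-\sum_{k\le l}G_k(\tau_k)\ge xv_l\ge xP_l .
\end{equation}
Next, the monotonicity of the $G_k$ and the inequality $F(T_{i-1},\tau_l)\le F(T_{i-1},T_i)$ give
\begin{equation}\label{b}
P_{i-1}-P_{l-1}\le\sum_{k=1}^{i-1}\big[G_k(\tau_l)-G_k(T_i)\big]\le D(T_i)-D(\tau_l).
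\end{equation}
With $d=D(T_i)-P_{i-1}$, inequalities \eqref{a} and \eqref{b} yield
$$
xP_l\le d+P_{l-1},\qquad1\le l\le i-1 .
$$
The case $l=1$ shows that $d\ge0$, and comparison with \eqref{r} gives $P_l\le d\,r_l$. By \eqref{rlast},
$$
P_{i-1}\le\frac x{1-x}\,\big(D(T_i)-P_{i-1}\big).
$$
This means that $P_{i-1}\le xD(T_i)$, and $D(T_i)\le v_i$. \qed

\begin{rem}
\begin{enumerate}
\item The filter in part (i) simply ignores $q$. It is the common solution, found in \cite{KLV1}, of the LEG and RS problems for the singular cost $(h-cX)^2$.
\item The dates $\tau_i$ are deterministic and can be computed off line. They need not belong to $\{T_1,\dots,T_n\}$.
\end{enumerate}
\end{rem}

\subsection{Nonlinear filters}

Since $\mu<0$, a filter which behaves optimally with probability $\pi$ loses at most $2\ln(1/\pi)$. This suggests guessing the horizon at random. No external randomness is available, so we extract it from the first observations, in a way that works under all the relevant changes of measure.

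\begin{prop}\label{nlUB}
\begin{enumerate}
\item For any $0<T_1<\dots<T_n$ and $\eps>0$ there is a filter $h$ such that
$$
J_{T_i}(h)\le J^*_{T_i}+2\ln n+\eps,\qquad1\le i\le n .
$$
\item There is a filter $h$ such that, for all $T>0$,
\begin{equation}\label{log}
J_T(h)\le J_T^*+2\ln(3+J_T^*)+4\ln\ln(3+J_T^*)+2 .
\end{equation}
\end{enumerate}
\end{prop}

\paragraph{Proof}
Let $(\tau_k)$ be a finite or countable family of dates, let $\pi_k>0$ satisfy $\sum_k\pi_k\le1$, and let $\eps>0$. We construct a filter $h$ such that
\begin{equation}\label{mix}
J_T(h)\le J_T^*+D(T)-D(\tau_k)+2\ln\frac1{\pi_k}+\eps\qquad\text{for all $k$ and all }T\ge\tau_k .
\end{equation}

Choose $\delta>0$ with $\Eg\int_0^\delta c_s^2X_s^2ds\le\eps/2$. Let $h^k$ be the $\tau_k$-continuation of the null filter after $\delta$. By \eqref{lip} and Jensen's inequality, $F(h^k;t,\tau_k)\le D(\tau_k)+\eps/2$ for $t\le\delta$. With \eqref{cont}, this gives $F(h^k;T,\tau_k)\le F(T,\tau_k)+\eps/2$ for all $T$. Using \eqref{lip} again, we get
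\begin{equation}\label{hk}
J_T(h^k)\le J_T^*+D(T)-D(\tau_k)+\eps/2,\qquad T\ge\tau_k .
\end{equation}

Choose $\lambda>1$ with $-2\ln(1-1/\lambda)\le\eps/2$, and disjoint intervals $I_k\subset[0,1)$ of lengths $\pi_k$. Let $S$ be the fractional part of $\lambda\ln|Y_\delta|$. Put $h=h^k$ on the event $\{S\in I_k\}$, and $h=0$ if none of these events occurs. This is a filter, because all the $h^k$ vanish on $[0,\delta]$.

Let $\Qg$ be the probability with density proportional to the exponential whose expectation defines $J_T(h^k)$. Then
\begin{equation}\label{restr}
e^{-J_T(h)/2}\ge e^{-J_T(h^k)/2}\,\Qg(S\in I_k).
\end{equation}
By Lemma \ref{gauss}, $Y_\delta$ is centered Gaussian under $\Qg$. Its standard deviation $\varsigma$ is positive, since $\Qg$ is equivalent to $\Pg$. For a standard Gaussian $N$, the density $f$ of $\ln|N|$ is unimodal with maximum $\sqrt{2/(\pi e)}<1/2$, so its total variation is less than $1$. Under $\Qg$, the density of $S$ at $u\in[0,1)$ is
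$$
\frac1\lambda\sum_{j\in\mathbb Z}f\Big(\frac{u+j}\lambda-\ln\varsigma\Big).
$$
This Riemann sum differs from $\int f=1$ by at most $1/\lambda$, whatever $\varsigma$ is. Hence $\Qg(S\in I_k)\ge(1-1/\lambda)\pi_k$, and \eqref{mix} follows from \eqref{hk} and \eqref{restr}.

For (\textit{i}), take $\tau_k=T_k$ and $\pi_k=1/n$. For (\textit{ii}), take $\eps=1/4$ and $\tau_k=\inf\{t\ge0:D(t)\ge k\}$, for those integers $k\ge0$ for which this is finite. Take
$$
\pi_k=\frac{\ln2}{\ln(k+2)}-\frac{\ln2}{\ln(k+3)}\ge\frac{\ln2}{(k+3)\ln^2(k+3)}\,.
$$
Given $T$, apply \eqref{mix} with $k=\lfloor D(T)\rfloor\le J_T^*$. Since $D(T)-D(\tau_k)<1$ and $-2\ln\ln2<3/4$, we obtain \eqref{log}. \qed

\section{Sharpness of the bounds: examples}\label{EX}

Our two examples use a constant signal $X_t\equiv\xi$ and piecewise constant coefficients. The next lemma turns them into regular Gauss-Markov models.

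\begin{lem}\label{transfer}
Consider a model with $X_t\equiv\xi$, and let $\bar T,\eps>0$. There is a regular Gauss-Markov model, with cost $J'$, such that
$$
\big|e^{-J_T(h)/2}-e^{-J'_T(h)/2}\big|\le\eps\qquad\text{for all filters $h$ and all }T\le\bar T .
$$
\end{lem}

\paragraph{Proof}
After rescaling the coefficients we may assume that $\xi$ has variance $1$. Let $X'$ solve \eqref{GM} with $a>0$. Realize $\xi$ as $\sqrt{2a}\int_0^\infty e^{-as}dB_s$, and put $\kappa_t=\sqrt{2a}\,e^{-at}$. Then $\Eg(\kappa_tX_t'-\xi)^2=e^{-2at}$.

Approximate $A$, $c$, $\sqrt q$ in $L^2[0,\bar T]$ by continuous functions, the last one positive. Multiply these functions by $\kappa$ to define $A'$, $c'$, $\sqrt{q'}$. If the approximations are fine enough and $a$ is then taken large enough, the number
$$
\Delta^2=\Eg\int_0^{\bar T}\Big[(A'X'-A\xi)^2+(c'X'-c\xi)^2+(\sqrt{q'}X'-\sqrt q\,\xi)^2\Big]dt
$$
is as small as we wish.

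We pass from one model to the other in two steps. First change the observation on $[0,\bar T]$. The two joint laws of $B$ and the observation have relative entropy at most $\Delta^2/2$. By Pinsker's inequality, the expectation of a functional with values in $[0,1]$ changes by at most $\Delta/2$. Then change $(c\xi,\sqrt q\,\xi)$ into $(c'X',\sqrt{q'}X')$ in the cost. The map $v\mapsto e^{-\|v\|^2/2}$ is $1$-Lipschitz on a Hilbert space, so the expectation changes by at most $\Delta$. \qed

\medskip
Consequently, as $\eps\to0$, the optimal costs converge, and for each $K$ the quantity $\min(J'_T(h),K)$ converges to $\min(J_T(h),K)$ uniformly in $h$. It is therefore enough to prove Propositions \ref{linLB} and \ref{nlLB} for a constant signal, with a positive margin independent of $h$.

\subsection{An example for linear filters}

\begin{prop}\label{linLB}
For every $n\ge2$ and $M>0$ there are a regular Gauss-Markov model and horizons $T_1<\dots<T_n$, with $J^*_{T_1}\ge M$, such that every linear filter $h$ satisfies
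\begin{equation}\label{linlow}
J_{T_i}(h)\ge R_n\,J^*_{T_i}-4\ln(3n)\qquad\text{for some }i .
\end{equation}
\end{prop}

\paragraph{Proof}
We use \eqref{r} and also set $r_n=r_{n-1}$. Put $\beta_i=r_i$ for $i<n$, and $\beta_n=1+r_n$. By \eqref{r} and \eqref{rlast},
\begin{equation}\label{ident}
1+r_{i-1}+r_i=R\,\beta_i,\qquad1\le i\le n .
\end{equation}
Let $L>1$, let $\xi$ have variance $L+1$, and let $T_i=i+1$. The coefficients are zero, except that
\begin{gather*}
A=\sqrt{L/(L+1)}\ \text{ on }[0,1],\qquad q=L^{r_n}\ \text{ on }(n,n+1],\\
c=L^{r_i/2}\ \text{ on }(i,i+1],\quad1\le i<n .
\end{gather*}
The conditional expectation of $\xi$ given the whole observation is $\eta=A_0Y_1$, which has variance $L$. The error $\zeta=\xi-\eta$ has variance $1$ and is independent of $Y$.

For $i<n$, the filter $c\eta$ has cost $\ln(1+\sum_{j=1}^iL^{r_j})$ at $T_i$. The null filter has cost $\ln(1+(L+1)\sum_{j=1}^nL^{r_j})$ at $T_n$. Hence
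\begin{equation}\label{optup}
J^*_{T_i}\le\beta_i\ln L+\ln(3n),\qquad1\le i\le n .
\end{equation}
Also, \eqref{F} gives $J^*_{T_1}=\ln(1+L^{r_1})$, which exceeds $M$ for large $L$.

Let $h$ be linear. Define
$$
e_i=\xi-L^{-r_i/2}\int_i^{i+1}h_s\,ds\quad(1\le i<n),\qquad e_n=\xi .
$$
By the Cauchy-Schwarz inequality, the integral of $(h-c\xi)^2+q\xi^2$ over $(i,i+1]$ is at least $L^{r_i}e_i^2$. Since $e_i-\zeta$ is a linear functional of $Y$, we can write
$$
e_i=\zeta+k_i\eta+N_i ,
$$
where the $k_i$ are real numbers, $k_n=1$, and $(N_i)$ is a centered Gaussian vector independent of $(\zeta,\eta)$.

For $i\ge2$, the covariance matrix of $(e_{i-1},e_i)$ dominates that of $(\zeta+k_{i-1}\eta,\,\zeta+k_i\eta)$, whose determinant is $L(k_i-k_{i-1})^2$. So Lemma \ref{gauss}(\textit{i}) gives
$$
e^{J_{T_i}(h)}\ge L^{1+r_{i-1}+r_i}\,(k_i-k_{i-1})^2 .
$$
With $k_0=0$ this also holds for $i=1$, because $e_1$ has variance at least $Lk_1^2$.

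Since $k_0=0$ and $k_n=1$, some $i$ satisfies $|k_i-k_{i-1}|\ge1/n$. For this $i$, by \eqref{ident} and \eqref{optup},
$$
J_{T_i}(h)\ge R\beta_i\ln L-2\ln n\ge RJ^*_{T_i}-4\ln(3n)+2\ln3 .
$$
Lemma \ref{transfer} completes the proof. \qed

\begin{rem}
\begin{enumerate}
\item Since $M$ is arbitrary and $R_n\to2$, neither factor in Proposition \ref{linUB} can be lowered, even if an additive constant independent of the model is allowed.
\item In the same models, Proposition \ref{nlUB} gives a filter with $J_{T_i}(h)/J^*_{T_i}\le1+(1+2\ln n)/M$ for all $i$. The factor $R_n$ is thus due to linearity.
\end{enumerate}
\end{rem}

\subsection{An example for arbitrary filters}

A nonlinear filter could try to do better than guessing. Different horizons give weight to different observation paths, so the observations indicate which horizon matters most. In the next example they indicate it too slowly.

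\begin{prop}\label{nlLB}
\begin{enumerate}
\item For every $n\ge2$ and $\eps>0$ there are a regular Gauss-Markov model and horizons $T_1<\dots<T_n$ such that every filter $h$ satisfies
$$
\max_i\,\big[J_{T_i}(h)-J^*_{T_i}\big]\ge2\ln n-\eps .
$$
\item For every $n\ge3$ there are a regular Gauss-Markov model and horizons $T_1<\dots<T_n$, with $J^*_{T_n}\le9n\ln^2n$, such that every filter $h$ satisfies
$$
\max_i\,\big[J_{T_i}(h)-J^*_{T_i}\big]\ge2\ln(n/4).
$$
\end{enumerate}
\end{prop}

\paragraph{Proof}
Let $0<\theta<1$, $b\ge2$ and $t_0=b^n-1$. Let $\xi$ be standard Gaussian, and take
$$
(A,c,q)=(\sqrt\theta,\sqrt{1-\theta},0)\ \text{ on }[0,t_0],\qquad(A,c,q)=(0,0,1)\ \text{ on }(t_0,\infty).
$$
We parametrize a horizon $T\ge t_0$ by $p=1+T-t_0$, or by $w=p/(p+t_0)\in[b^{-n},1)$. Under $\Pg^T$ the variance of $\xi$ is $1/p$. Also $D(T)=\ln p$, and $\gamma^T(t,s)=1/(p+t)$ for $t\le t_0$. Thus
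\begin{equation}\label{Jstar}
J_T^*=F(t_0,T)=\ln p-(1-\theta)\ln w\le\ln(p+t_0).
\end{equation}
Let $T_i$ be the horizon with parameter $w_i=b^{\,i-n-1}$, $1\le i\le n$. Since $w_n\le1/2$, we have $p\le t_0$ at these horizons, so $J^*_{T_n}\le\ln2+n\ln b$. We claim that every filter satisfies
\begin{equation}\label{kraft}
\sum_{i=1}^n\exp\Big\{-\frac12\big[J_{T_i}(h)-J^*_{T_i}\big]\Big\}\le n^\theta+n^2b^{-\theta/4}.
\end{equation}

Fix $h$. Write $Z^w$ and $\Phi(w)$ for the process \eqref{Z} and the variable $\Phi_{t_0}$ of \eqref{Phi}, with $\tau=T$. Since $J_T(h)\ge F(h;t_0,T)$, Lemma \ref{cm} gives
\begin{equation}\label{reg}
\exp\Big\{-\frac12\big[J_T(h)-J_T^*\big]\Big\}\le\Eg_0\Phi(w)\le1 .
\end{equation}
We use two representations of $\Phi(w)$.

\smallskip
\textit{The first one controls the maximum.} On $[0,t_0]$ put
$$
u=\frac h{\sqrt{1-\theta}},\qquad\alpha=\sqrt\theta\,u,\qquad\psi^w=\alpha+\frac{Z^w-u}{\sqrt\theta}\,.
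$$
Then
\begin{align*}
(1-\theta)\alpha+\theta\psi^w&=\sqrt\theta\,Z^w,\\
(1-\theta)\alpha^2+\theta(\psi^w)^2&=\theta(Z^w)^2+(1-\theta)(Z^w-u)^2 .
\end{align*}
Comparing with \eqref{Phi}, we find
$$
\Phi(w)=\EE_{t_0}(\alpha)^{1-\theta}\,\EE_{t_0}(\psi^w)^{\theta}.
$$
The first factor does not depend on $w$. So H\"older's inequality gives
\begin{equation}\label{max}
\Eg_0\max_i\Phi(w_i)\le\big(\Eg_0\,\EE_{t_0}(\alpha)\big)^{1-\theta}\Big(\sum_i\Eg_0\,\EE_{t_0}(\psi^{w_i})\Big)^\theta\le n^\theta .
\end{equation}

\smallskip
\textit{The second one controls the overlaps.} Put $m=\sqrt\theta\,Y_{t_0}+\sqrt{1-\theta}\int_0^{t_0}h_s\,ds$. In \eqref{sigma}, $\sigma_{t_0}$ is the integral of $\exp\{m\xi-\frac12t_0\xi^2-\frac12\int_0^{t_0}h_s^2ds\}$ with respect to the law $\mathcal N(0,1/p)$ of $\xi$. Computing this integral, we get
$$
\Phi(w)=w^{\theta/2}\exp\left\{\frac{(1-w)\,m^2}{2t_0}-\frac12\int_0^{t_0}h_s^2ds\right\}.
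$$
For $i\ne j$ and $\bar w=(w_i+w_j)/2$, it follows that
$$
\sqrt{\Phi(w_i)\Phi(w_j)}=\left(\frac{\sqrt{w_iw_j}}{\bar w}\right)^{\theta/2}\Phi(\bar w)\le\big(2b^{-1/2}\big)^{\theta/2}\,\Phi(\bar w).
$$
By \eqref{reg} at $\bar w$, the left side has expectation at most $\sqrt2\,b^{-\theta/4}$.

\smallskip
Nonnegative numbers satisfy $\sum_iy_i\le\max_iy_i+\sum_{i<j}\sqrt{y_iy_j}$. We apply this to $y_i=\Phi(w_i)$ and take expectations. With \eqref{reg} and \eqref{max}, this proves \eqref{kraft}. Hence
$$
\max_i\,\big[J_{T_i}(h)-J^*_{T_i}\big]\ge2\ln n-2\ln\big(n^\theta+n^2b^{-\theta/4}\big).
$$
For (\textit{i}), take $\theta$ small and then $b$ large. For (\textit{ii}), take $\theta=1/\ln n$ and $b=\exp(8\ln^2n)$. The right side of \eqref{kraft} is then $e+1<4$, and $J^*_{T_n}\le\ln2+8n\ln^2n<9n\ln^2n$. In both cases we conclude with Lemma \ref{transfer}. \qed

\begin{rem}
Consider the smallest additive loss that a single filter can guarantee at all horizons with $J_T^*\le v$, and take its supremum over models. By Propositions \ref{nlUB}(ii) and \ref{nlLB}(ii), this supremum is $2\ln v+O(\ln\ln v)$ as $v\to\infty$. The same holds for the supremum over regular Gauss-Markov models. We have not determined the second order term.
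\end{rem}

\subsection{Both effects in a single model}

\begin{prop}\label{single}
There is a model, with a continuous centered Gaussian signal and piecewise constant coefficients, in which $J_T^*\to\infty$ and
$$
\min_{h\ \mathrm{linear}}\ \limsup_{T\to\infty}\frac{J_T(h)}{J_T^*}=2,\qquad
\min_{h}\ \limsup_{T\to\infty}\frac{J_T(h)-J_T^*}{\ln J_T^*}=2 .
$$
\end{prop}

\paragraph{Proof}
In view of Propositions \ref{linUB} and \ref{nlUB}, only the lower bounds need proof. We place copies of the two constant signal examples one after another, alternating between them, with independent variables $\xi$ and with $n\to\infty$. Each block ends at its last horizon. Consecutive blocks are separated by unit intervals on which $A=c=q=0$ and $X$ is interpolated linearly.

Consider a block starting at time $s$. The observations and the cost accumulated before $s$ are independent of the signal and the noise of the block. Given this past, any filter acts as a filter for the block. Conditioning on the past therefore shows that $J^*_{s+T}-J_s^*$ is at least the optimal cost of the block at its own horizon $T$. Concatenating optimal filters gives equality.

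Suppose that the block comes from Proposition \ref{linLB}. For a linear filter, discard the cost accumulated before $s$. The earlier observations contribute only to the variables $N_i$, so the same proof gives an $i$ with
$$
J_{s+T_i}(h)\ge R_n\big(J^*_{s+T_i}-J_s^*\big)-4\ln(3n).
$$
We choose $L$ so large that $J^*_{s+T_1}\ge n(J_s^*+\ln(3n))$. Then $J_{s+T_i}(h)/J^*_{s+T_i}\ge R_n-4/n$, which tends to $2$. This choice also ensures that $J_T^*\to\infty$.

Suppose that the block comes from Proposition \ref{nlLB}(\textit{ii}), and choose $n\ge J_s^*$. Applying \eqref{kraft} conditionally on the past, we get for every filter
$$
\sum_{i=1}^n\exp\Big\{-\frac12\big[J_{s+T_i}(h)-J^*_{s+T_i}\big]\Big\}\le4\exp\Big\{-\frac12\big[J_s(h)-J_s^*\big]\Big\}\le4 .
$$
So $J_{s+T_i}(h)-J^*_{s+T_i}\ge2\ln(n/4)$ for some $i$, while $J^*_{s+T_i}\le10\,n\ln^2n$. Letting $n\to\infty$ gives the second lower bound. \qed

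\end{document}
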